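# Positivity and exact convergence rates of Gaussian kernel quadrature at scaled Gauss–Hermite nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen and Särkkä found a closed-form approximation to the Gaussian kernel quadrature weights at scaled Gauss–Hermite nodes. Its positivity and accuracy were supported only numerically, and their convergence theorem was conditional. This article determines all parameters for which the approximate weights are positive for every number of nodes, and finds the exact exponential rate of their relative error. For the natural scaling, the kernel quadrature weights themselves are shown to be positive for every $N$ if the length-scale is at least $1/\sqrt2$, and beyond an explicit $N$ otherwise. For this scaling, the worst-case errors of both $N$-point rules are asymptotic to $2^{-3/4}$ times the first discarded Mercer eigenvalue.

## 1 Introduction

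Denote by $\mu$ the standard normal distribution and by $\mathcal H$ the reproducing kernel Hilbert space of
$$k(x,x')=\exp\Big(-\frac{(x-x')^2}{2\ell^2}\Big),\qquad \ell>0 .$$
A rule $Q(f)=\sum_{n=1}^Nw_nf(x_n)$ for the integral $\mu(f)$ has the *worst-case error* $e(Q)=\sup_{\|f\|_{\mathcal H}\le1}|\mu(f)-Q(f)|$. For fixed nodes this error is minimised by the *kernel quadrature rule* $Q_k$. Its weights $w_{k,n}$ solve the often ill-conditioned system $\sum_nk(x_m,x_n)w_{k,n}=\mu(k(x_m,\cdot))$.

Karvonen and Särkkä [9] avoided this system by truncating the Mercer expansion of $k$, following Fasshauer and McCourt [3]. Their construction has a parameter $\alpha>0$, whose natural value is $1/\sqrt2$. Put
$$\beta=\Big(1+\frac{2}{\alpha^2\ell^2}\Big)^{1/4},\qquad \delta^2=\frac{\alpha^2}2(\beta^2-1),\qquad \lambda=\frac{\beta^2-1}{\beta^2+1},$$
$$\kappa=\frac{1-\alpha^2}{\alpha^2\beta^2},\qquad \gamma=\frac{2\alpha^2\beta^2}{1+2\delta^2}-1=\frac{1-\kappa}{1+\kappa},\qquad \eta=|\gamma|^{1/2}\mathrm e^{\kappa}.$$
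Let $y_1<\dots<y_N$ be the zeros of the probabilists' Hermite polynomial $\mathrm H_N$, let $w_n^{\rm GH}$ be the Gauss–Hermite weights, and set $M=\lfloor (N-1)/2\rfloor$. The main theorem of [9] concerns the rule $\widetilde Q_k$ that has the nodes $\tilde x_n=y_n/(\sqrt2\alpha\beta)$ and is exact for the first $N$ Mercer eigenfunctions. It identifies the weights of this rule as $\widetilde w_{k,n}=v_nR_\gamma(y_n)$, where
$$v_n=\frac{w_n^{\rm GH}\mathrm e^{\delta^2\tilde x_n^2}}{\sqrt{1+2\delta^2}},\qquad R_\gamma(y)=\sum_{m=0}^M\frac{\gamma^m}{2^mm!}\mathrm H_{2m}(y). \tag{1.1}$$
From now on $Q_k$ also uses the nodes $\tilde x_n$.

The experiments in [9] suggest that $\widetilde w_k$ approaches $w_k$ and that both vectors are positive, but neither statement is proved there. For $\alpha=1/\sqrt2$, the bound $e(\widetilde Q_k)=O(\eta^N)$ is obtained under the hypothesis that $\sum_n|\widetilde w_{k,n}|$ stays bounded. We prove the following.

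- **Positivity of the approximate weights** (Theorem 2.5). They are positive for every $N$ if and only if $0\le\kappa\le\kappa_*$, where $\kappa_*=1.1996\ldots$ solves $\kappa\tanh\kappa=1$. This covers all $\ell$ when $1/\sqrt2\le\alpha\le1$. The weights then sum to at most one (Proposition 2.6), so the hypothesis of [9] holds.
- **Accuracy** (Theorem 2.9). If $1/\sqrt2\le\alpha<1$, then $\Delta_N=\max_n|w_{k,n}/\widetilde w_{k,n}-1|$ satisfies
$$\Delta_N\le\sqrt2\,\kappa^{-2}N^{1/4}\eta^N\qquad\text{and}\qquad\Delta_N^{1/N}\to\eta<1 .$$
- **Positivity of the kernel quadrature weights** (Theorem 2.10). Among $\alpha\ge1/\sqrt2$, they are positive for all large $N$ exactly when $\alpha\le1$. If $\alpha=1/\sqrt2$ and $\ell\ge1/\sqrt2$, they are positive for every $N$.
- **Worst-case error** (Theorem 3.2). For $\alpha=1/\sqrt2$ and every $\ell$,
$$e(Q_k)\sim e(\widetilde Q_k)\sim2^{-3/4}(1-\lambda)\lambda^N,\qquad\text{where }\lambda+\lambda^{-1}=2+\ell^2 .$$

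One part of the positivity conjecture of [9] remains open. For $\alpha=1/\sqrt2$ and each $\ell<1/\sqrt2$, there are finitely many $N$ for which we do not decide the signs of $w_{k,n}$.

Kuo and Woźniakowski [10] proved exponential convergence of the unscaled Gauss–Hermite rule for $\ell>1$. The closest later work is by Karvonen, Oates and Girolami [8], who constructed a different scaled rule with positive weights and error $O(N^{-1/4}(1+\ell^2)^{-N})$ for all $\ell$. This is the best explicit published bound on the $N$th minimal error that we know of. Since $\lambda^{-1}>1+\ell^2$, Theorem 3.2 improves it by an exponential factor for every $\ell$. For small $\ell$ the exponent grows from about $\ell^2N$ to about $\ell N$. Ma, Wu and Yang [11] found a similar change of order, with unspecified constants, for approximation by Gaussian mixtures. No sequence of rules converges faster than exponentially [5], but we do not claim that the nodes $\tilde x_n$ are optimal.

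As for signs, Gaussian kernel quadrature weights are known to be positive at locally optimal nodes. At arbitrary nodes, total positivity guarantees only that half of them are. See the survey [7].

## 2 Approximate weights

We first express all rules at the nodes $\tilde x_n$ through Hermite coefficients. We then treat the signs of $\widetilde w_k$, the difference $w_k-\widetilde w_k$, and the signs of $w_k$. Throughout, $C$ and $c$ are positive constants that depend only on $\alpha$ and $\ell$.

### 2.1 Eigendecomposition and Hermite coefficients

Because $\kappa>-\beta^{-2}$, we have $-1<\gamma<1/\lambda$. Moreover,
$$\gamma\ge\lambda\iff\alpha\ge1/\sqrt2,\qquad\qquad\gamma\le1\iff\alpha\le1,$$
and the cases of equality correspond. If $0<\kappa<1$, then $\log\eta=\kappa-\operatorname{artanh}\kappa\le-\kappa^3/3$.

Write $h_m=\mathrm H_m/\sqrt{m!}$ and $b_m=4^{-m}\binom{2m}m$. The sequence $b_m$ decreases, has the generating function $(1-s)^{-1/2}$, and satisfies
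$$b_m\le(2m+1)^{-1/2},\qquad b_m\sim(\pi m)^{-1/2},\qquad\sum_{m=0}^Mb_m=(2M+1)b_M\le\sqrt N. \tag{2.1}$$

We take two facts from [9, Section 2.1]. First, the Mercer eigenvalues are $(1-\lambda)\lambda^m$, with eigenfunctions $\varphi_m(x)=\sqrt\beta\,\mathrm e^{-\delta^2x^2}h_m(\sqrt2\alpha\beta x)$, and the functions $\sqrt{(1-\lambda)\lambda^m}\,\varphi_m$ form an orthonormal basis of $\mathcal H$. Second,
$$\mu(\varphi_m)=\Big(\frac\beta{1+2\delta^2}\Big)^{1/2}g_m,\qquad g_{2m}=\gamma^m\sqrt{b_m},\quad g_{2m+1}=0 .$$
In particular, $R_\gamma=\sum_{m<N}g_mh_m$.

Let $Q^{\rm GH}$ be the $N$-point Gauss–Hermite rule. For a polynomial $r$ of degree less than $N$, define
$$[r]_m=Q^{\rm GH}(rh_m)\quad(m\ge0),\qquad [r]_m=0\quad(m<0).$$
For $m<N$ these are the Hermite coefficients of $r$, and $[r]_N=0$. Every rule $Q$ at the nodes $\tilde x_n$ has weights $v_nr(y_n)$ for a unique such $r$. Parseval's identity gives
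$$e(Q)^2=\frac{(1-\lambda)\beta}{1+2\delta^2}\sum_{m\ge0}\lambda^m\big(g_m-[r]_m\big)^2. \tag{2.2}$$

### 2.2 Gauss–Hermite quadrature

We use the recurrence $\sqrt{m+1}\,h_{m+1}=yh_m-\sqrt m\,h_{m-1}$ and Indritz's inequality [6],
$$|h_m(y)|\le\mathrm e^{y^2/4}\qquad(m\ge0,\ y\in\mathbb R). \tag{2.3}$$
The confluent Christoffel–Darboux formula reads
$$\sum_{i<m}h_i^2=m(h_m^2+h_{m-1}^2)-\sqrt m\,y\,h_mh_{m-1}, \tag{2.4}$$
and $w_n^{\rm GH}=1/(Nh_{N-1}(y_n)^2)$. By interlacing, $h_{N-1}(y_n)$ has the sign $(-1)^{N-n}$. With $t_n=y_n/(2\sqrt N)$, the zeros satisfy [12, Sections 6.2 and 6.32]
$$\frac{y_n^2}4\le\frac{(N-1)^2}{N+2}=N-4+\frac9{N+2},\qquad t_{N-1}\to1,\qquad t_N\to1 . \tag{2.5}$$

Gaussian rules do not overestimate even monomials, so $w_N^{\rm GH}y_N^{4N}\le(4N-1)!!$. Stirling's formula gives $\limsup(w_N^{\rm GH})^{1/N}\le\mathrm e^{-2}$. Together with (2.3), this yields
$$h_{N-1}(y_N)^{1/N}\to\mathrm e . \tag{2.6}$$

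Let $U_i$ be the Chebyshev polynomials of the second kind.

**Lemma 2.1.** *For $1\le i\le N$ we have $|h_{N-i}(y_n)|\le2i\,|h_{N-1}(y_n)|$. For fixed $i\ge1$, uniformly in $n$ as $N\to\infty$,*
$$\frac{h_{N\mp i}(y_n)}{h_{N-1}(y_n)}=\pm U_{i-1}(t_n)+o(1).$$

*Proof.* The second claim follows by induction from the recurrence, since $h_N(y_n)=0$ and $|t_n|\le1$.

For the first, assume by symmetry that $y=y_n\ge0$, and let $1\le m\le N$. If $y\le2\sqrt m$, then (2.4) gives
$$m(|h_m|-|h_{m-1}|)^2\le\sum_{j<N}h_j^2=Nh_{N-1}^2 .$$
If $y>2\sqrt m$, the recurrence gives $0<h_0\le\dots\le h_m$. In both cases $|h_{m-1}|\le|h_m|+\sqrt{N/m}\,|h_{N-1}|$. Sum over $N-i<m\le N$ and use $\sum\sqrt{N/m}\le2\sqrt N(\sqrt N-\sqrt{N-i})\le2i$. ∎

For $1\le i\le N$ and $j\ge1$, define the *aliasing coefficients*
$$A_{i,j}=Q^{\rm GH}(h_{N-i}h_{N+j}),\qquad\text{so that}\qquad[r]_{N+j}=\sum_iA_{i,j}[r]_{N-i}.$$
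By exactness and symmetry, $A_{i,j}=0$ unless $j-i$ is even and non-negative. These numbers are studied algebraically in [4]. We need bounds that are uniform in $N$, and obtain them from Jacobi's classical substitution in Sturm–Liouville theory.

**Lemma 2.2.** *Let $\deg r<N$, $J\ge1$ and $\Lambda=\max\{1,\lambda/(1-\lambda)\}$. Then*
$$\sum_{j=1}^J\frac{[r]_{N+j}^2}j\le\sum_{j=1}^J\frac{[r]_{N-j}^2}j\qquad\text{and}\qquad\sum_{j\ge1}\lambda^j[r]_{N+j}^2\le\Lambda\sum_{j\ge1}\lambda^j[r]_{N-j}^2. \tag{2.7}$$
*Moreover, $|A_{i,j}|\le\sqrt{j/i}$, and $A_{i,j}\to-\delta_{ij}$ for fixed $i,j$ as $N\to\infty$.*

*Proof.* Suppose that a polynomial $f=\sum_mf_mh_m$ vanishes at all $y_n$, so that $f=h_Np$. Then $(f')^2=h_N^2(p')^2+h_N'(h_Np^2)'$. Every polynomial $P$ satisfies $\mu(h_N'P')=N\mu(h_NP)$. Hence
$$\sum_m(m-N)f_m^2=\mu\big((f')^2\big)-N\mu(f^2)=\mu\big(h_N^2(p')^2\big)\ge0. \tag{2.8}$$

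Let $X$ be the first sum in (2.7). Put $f_+=\sum_{j\le J}j^{-1}[r]_{N+j}h_{N+j}$, and let $f_-=\sum_{i\ge1}c_ih_{N-i}$ interpolate $f_+$ at the $y_n$. Then $c_i=Q^{\rm GH}(f_+h_{N-i})$ vanishes for $i>J$. Applied to $f_+-f_-$, (2.8) gives $\sum_iic_i^2\le X$. Therefore
$$X=Q^{\rm GH}(rf_+)=Q^{\rm GH}(rf_-)=\sum_{i\le J}c_i[r]_{N-i}\le X^{1/2}\Big(\sum_{i\le J}\frac{[r]_{N-i}^2}i\Big)^{1/2},$$
which is the first inequality.

The sequence $\omega_j=(j+\Lambda-1)\lambda^j$ is non-increasing, tends to zero, and satisfies $\lambda^j\le\omega_j/j\le\Lambda\lambda^j$. Multiplying the first inequality by $\omega_J-\omega_{J+1}$ and summing over $J$ proves the second.

The choice $r=h_{N-i}$, $J=j$ gives the bound on $A_{i,j}$. Finally, Lemma 2.1 shows that $h_{N+j}+h_{N-j}=o(1)h_{N-1}$ uniformly on the nodes. By the Cauchy–Schwarz inequality, $A_{i,j}+\delta_{ij}=Q^{\rm GH}\big(h_{N-i}(h_{N+j}+h_{N-j})\big)\to0$. ∎

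### 2.3 Positivity of the approximate weights

Put $a_m=\mathrm H_{2m}/(2^mm!)=\sqrt{b_m}\,h_{2m}$, and for $s>-1$ define
$$\rho_s(y)=(1+s)^{-1/2}\exp\Big(\frac{sy^2}{2(1+s)}\Big).$$
Thus $\rho_\gamma(y)=(1+\gamma)^{-1/2}\mathrm e^{(1-\kappa)y^2/4}$. Mehler's formula states that
$$\sum_ms^mh_m(y)h_m(z)=\frac1{\sqrt{1-s^2}}\exp\Big(\frac{2syz-s^2(y^2+z^2)}{2(1-s^2)}\Big),\qquad|s|<1.$$
Its special cases $z=0$ and $z=y$ give
$$\sum_{m\ge0}a_m(y)s^m=\rho_s(y)=\sqrt{1-s}\,\sum_{m\ge0}s^mh_m(y/\sqrt2)^2,\qquad|s|<1. \tag{2.9}$$
So $R_\gamma$ is a partial sum of $\rho_\gamma$. Estimating the tail by (2.3), with $b_m\le1/2$ for $m\geq1$, $M+1\ge N/2$ and $y_n^2\le4N$, gives
$$\Big|\frac{R_\gamma(y_n)}{\rho_\gamma(y_n)}-1\Big|\le\frac{\sqrt{1+\gamma}}{\sqrt2\,(1-|\gamma|)}\,\eta^N\qquad(|\gamma|<1). \tag{2.10}$$

The next lemma proves the polynomial inequality conjectured in [9, Section 2.4]. The polynomial $R_1$ is an alternating Laguerre sum of the kind studied by Askey and Gasper [2]. Both the use of squares and the link between such sums and quadrature weights belong to that line of work; see also [1].

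**Lemma 2.3.** *If $0\le\gamma\le1$, then $R_\gamma(y)>0$ for all $y\in\mathbb R$ and all $N$.*

*Proof.* Let $\tau_m$ be the Taylor polynomial of degree $m$ of $\sqrt{1-s}$. Its non-constant coefficients are negative, so $\tau_m(\gamma)\ge\tau_m(1)=b_m>0$. Truncating (2.9) gives
$$R_\gamma(y)=\sum_{m=0}^M\gamma^m\tau_{M-m}(\gamma)\,h_m(y/\sqrt2)^2\ge b_M.\qquad∎$$

**Lemma 2.4.** *Let $\sigma=N-1-2M\in\{0,1\}$. For every $\gamma>-1$,*
$$\frac{R_\gamma(y_n)}{\rho_\gamma(y_n)}=1+\big(M+\tfrac12\big)a_M(y_n)\int_0^\gamma\psi_n(s)\,\mathrm ds,\qquad\psi_n(s)=\frac{s^{M+\sigma}}{(1+s)^{\sigma+1/2}}\exp\Big(\frac{-sy_n^2}{2(1+s)}\Big). \tag{2.11}$$
*With $p_n=N/2+1/4-y_n^2/8$, we also have*
$$\frac{R_\gamma(y_n)}{\rho_\gamma(y_n)}\ge1-\gamma^{p_n}\quad(0<\gamma<1),\qquad\Big|\frac{R_1(y_n)}{\rho_1(y_n)}-1\Big|\le\frac{N^{3/4}}{p_n}. \tag{2.12}$$

*Proof.* The operator $\mathcal D=2(1+s)^2\partial_s+1+s-y^2$ annihilates $\rho_s(y)$. Hence $\mathcal DR_s=-\mathcal D(\rho_s-R_s)$ is $O(s^M)$ as $s\to0$. It is also a polynomial in $s$ of degree at most $M+1$. Reading off its two coefficients, we get
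$$\mathcal DR_s=(2M+1)a_Ms^{M+1}-2(M+1)a_{M+1}s^M .$$
At $y=y_n$ we have $a_{M+1}=0$ if $N$ is even. If $N$ is odd, the recurrence gives $2(M+1)a_{M+1}=-(2M+1)a_M$. In both cases
$$\partial_s\frac{R_s}{\rho_s}=\frac{\mathcal DR_s}{2(1+s)^2\rho_s}=\big(M+\tfrac12\big)a_M\psi_n(s),$$
which proves (2.11).

For $0<s\le1$,
$$\frac{s\psi_n'(s)}{\psi_n(s)}=M+\sigma-\frac{(\sigma+\frac12)s}{1+s}-\frac{sy_n^2}{2(1+s)^2}\ge p_n-1 .$$
Thus $\psi_n(\gamma s)\le\gamma^{p_n-1}\psi_n(s)$ for $\gamma,s\in(0,1]$, and consequently
$$\int_0^\gamma\psi_n\le\gamma^{p_n}\int_0^1\psi_n,\qquad\int_0^1\psi_n\le\frac{\psi_n(1)}{p_n}\le\frac{\mathrm e^{-y_n^2/4}}{p_n}.$$
The second estimate, with (2.1) and (2.3), gives the second part of (2.12). The first part is clear if $a_M(y_n)\ge0$. Otherwise $R_1(y_n)>0$ and (2.11) imply $(M+\frac12)|a_M(y_n)|\int_0^1\psi_n<1$, and the first estimate applies. ∎

**Theorem 2.5.** *Let $\kappa_*$ be the positive solution of $\kappa\tanh\kappa=1$. The weights $\widetilde w_{k,1},\dots,\widetilde w_{k,N}$ are positive for every $N\ge1$ if and only if*
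$$0\le\frac{1-\alpha^2}{\alpha^2\beta^2}\le\kappa_* .$$
*In particular, they are positive for all $N$ and all $\ell$ if and only if $(1+\kappa_*)^{-1/2}\le\alpha\le1$.*

*Proof.* Lemma 2.3 covers $0\le\kappa\le1$.

If $\kappa>1$, then $\gamma=-(\kappa-1)/(\kappa+1)$, and $\eta\le1$ is equivalent to $\kappa\tanh\kappa\le1$. For $1<\kappa\le\kappa_*$ we have $|\gamma|<1/11$. The right-hand side of (2.10) is then at most $(2-2|\gamma|)^{-1/2}<1$, so the weights are positive.

Let $\kappa>\kappa_*$, and take $N=2M+1$ with $M$ even. In (2.11) with $n=N$, the factor $a_M(y_N)$ is positive, and its $N$th root tends to $\mathrm e$ by (2.6). The integral equals
$$-\int_0^{|\gamma|}\frac{s^M}{\sqrt{1-s}}\exp\Big(\frac{sy_N^2}{2(1-s)}\Big)\mathrm ds .$$
The integrand increases and $y_N^2\sim4N$, so the $N$th root of the modulus of the integral tends to $|\gamma|^{1/2}\mathrm e^{\kappa-1}=\eta/\mathrm e$. Since $\eta>1$, we get $\widetilde w_{k,N}<0$ for large even $M$.

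Let $\kappa<0$, so that $\gamma>1$, and take $N=2M+1$ with $M$ odd. At the node $0$ we have $a_M(0)=-b_M$, and (2.11) tends to $-\infty$.

The last claim holds because $\beta$ ranges over $(1,\infty)$ as $\ell$ varies. ∎

**Proposition 2.6.** *Let $0\le\gamma\le1$ and $\vartheta=2\delta^2/(1+2\delta^2)$. Then*
$$1-\vartheta^{M+1}\le\sum_{n=1}^N|\widetilde w_{k,n}|\le1 .$$

*Proof.* The non-negative functions $f_m(x)=\mathrm e^{-\delta^2x^2}(\delta x)^{2m}/m!$ sum to one, and $\mu(f_m)=\sqrt{1-\vartheta}\,b_m\vartheta^m$. The rule $\widetilde Q_k$ is positive and is exact for $f_0,\dots,f_M$. This gives the lower bound, because $\sum_{m>M}\mu(f_m)\le\vartheta^{M+1}$.

For the upper bound, divide $y^{2m}$ by $\mathrm H_N(y)$. The quotient $p$ is the polynomial part of $y^{2m-N}\prod_{y_n>0}(1-y_n^2/y^2)^{-1}$, so its coefficients are non-negative. By the recurrence, $p\mathrm H_N$ is a non-negative combination of the $h_j$.

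Accordingly, $f_m$ is the sum of two functions. The first lies in the span of $\varphi_0,\dots,\varphi_{N-1}$ and is integrated exactly. The second is a non-negative combination of the $\varphi_j$ that vanishes at the nodes. All $g_j$ are non-negative, so $\widetilde Q_k(f_m)\le\mu(f_m)$. Now sum over $m$. ∎

### 2.4 Accuracy of the weight approximation

Let $u$ be the polynomial of degree less than $N$ such that
$$w_{k,n}-\widetilde w_{k,n}=v_nu(y_n).$$
Put $E_m=g_m-[R_\gamma]_m$, which vanishes for $m<N$. Since $w_k$ minimises (2.2),
$$\sum_{m\ge0}\lambda^m\big(E_m-[u]_m\big)[r]_m=0\qquad\text{whenever }\deg r<N. \tag{2.13}$$

**Lemma 2.7.** *If $\lambda\le\gamma\le1$, then*
$$\Big(\sum_{m\ge N}\lambda^mE_m^2\Big)^{1/2}\le\frac{1+N^{1/4}}{\sqrt{1-\lambda}}\,(\lambda\gamma)^{N/2}, \tag{2.14}$$
*and for all $y\in\mathbb R$,*
$$\frac{|u(y)|}{\rho_\gamma(y)}\le\frac12\sqrt{\frac{\lambda(1+\gamma)}{1-\lambda}}\;\lambda^{-N/2}\mathrm e^{\kappa y^2/4}\Big(\sum_{m>N}\lambda^mE_m^2\Big)^{1/2}. \tag{2.15}$$

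*Proof.* By (2.7), $\lambda\le\gamma$ and (2.1),
$$\sum_{m\ge N}\lambda^m[R_\gamma]_m^2\le\Lambda\lambda^N\sum_{j=1}^N\lambda^jg_{N-j}^2\le\Lambda\sqrt N(\lambda\gamma)^N. \tag{2.16}$$
Because $b_m$ decreases, $\sum_{m\ge N}\lambda^mg_m^2\le(\lambda\gamma)^N(1-\lambda^2\gamma^2)^{-1/2}$. Both $\Lambda$ and $(1-\lambda^2\gamma^2)^{-1/2}$ are at most $(1-\lambda)^{-1}$, so the triangle inequality gives (2.14).

The choice $r=u$ in (2.13) gives
$$\sum_{m<N}\lambda^m[u]_m^2=\sum_{m>N}\lambda^m[u]_m\big(E_m-[u]_m\big)\le\frac14\sum_{m>N}\lambda^mE_m^2 .$$
By (2.3), $\sum_{m<N}\lambda^{-m}h_m(y)^2\le\lambda^{1-N}(1-\lambda)^{-1}\mathrm e^{y^2/2}$. The Cauchy–Schwarz inequality applied to $u=\sum_{m<N}[u]_mh_m$ proves (2.15). ∎

We next find the leading term of the weight error at every node. For $\alpha\ge1/\sqrt2$, put
$$G_N=\gamma^{N/2}\Big(\frac{\pi N}2\Big)^{-1/4},\qquad S_N(t)=\sum_{\substack{i\ge1\\ i\equiv N\ (\mathrm{mod}\ 2)}}\frac{\gamma^{i/2}+\gamma^{-i/2}}{1+\lambda^{-2i}}\,U_{i-1}(t).$$
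The series converges uniformly on $[-1,1]$ because $\lambda\le\gamma<1/\lambda$. It depends only on the parity of $N$, and $S_N(1)>0$.

**Proposition 2.8.** *Let $\alpha\ge1/\sqrt2$. Uniformly in $n$ as $N\to\infty$,*
$$u(y_n)=-G_N\,h_{N-1}(y_n)\big(S_N(t_n)+o(1)\big). \tag{2.17}$$
*Moreover, $\sum_m\lambda^m[u]_m^2=O(\lambda^NG_N^2)$.*

*Proof.* Fix the parity of $N$. Let $\chi_i=1$ if $i$ has that parity, and $\chi_i=0$ otherwise. From (2.1) and the inequality $N\le i(N-i+1)$ for $1\le i\le N$,
$$g_{N\pm i}/G_N\to\chi_i\gamma^{\pm i/2},\qquad0\le g_{N\pm i}/G_N\le Ci^{1/4}\gamma^{\pm i/2}. \tag{2.18}$$
We have $E_{N+j}=g_{N+j}-\sum_{i\le j}A_{i,j}g_{N-i}$ and $\gamma^{\pm1}\le1/\lambda$. Lemma 2.2 therefore gives
$$E_{N+j}/G_N\to\chi_j(\gamma^{j/2}+\gamma^{-j/2}),\qquad|E_{N+j}|/G_N\le Cj^2\lambda^{-j/2}.$$

For $1\le i\le N$ define
$$z_i=\frac{\lambda^{-i/2}[u]_{N-i}}{G_N},\qquad B_{i,j}=\lambda^{(i+j)/2}A_{i,j},\qquad f_i=\lambda^{i/2}\sum_{j\ge1}\lambda^jA_{i,j}\frac{E_{N+j}}{G_N},$$
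and set all three to zero for $i>N$. Equation (2.13) with $r=h_{N-i}$, $i=1,\dots,N$, becomes
$$(I+BB^{\mathsf T})z=f$$
in the space of square-summable sequences.

Since $|A_{i,j}|\le\sqrt j$, dominated convergence applies to both $B$ and $f$. It shows that $B\to-\operatorname{diag}(\lambda^i)$ in the Hilbert–Schmidt norm, and that $f$ converges in norm to the sequence $-\chi_i\lambda^{3i/2}(\gamma^{i/2}+\gamma^{-i/2})$. As $\|(I+BB^{\mathsf T})^{-1}\|\le1$, the vector $z$ also converges in norm, and
$$\lambda^{i/2}z_i\to-\chi_i\,\frac{\gamma^{i/2}+\gamma^{-i/2}}{1+\lambda^{-2i}} .$$

Now
$$\frac{u(y_n)}{G_Nh_{N-1}(y_n)}=\sum_{i=1}^N\lambda^{i/2}z_i\,\frac{h_{N-i}(y_n)}{h_{N-1}(y_n)} .$$
By Lemma 2.1, the $i$th term is at most $Ci\lambda^{i/2}$ in modulus, and for fixed $i$ the ratio is $U_{i-1}(t_n)+o(1)$ uniformly in $n$. This proves (2.17). The last claim follows from $\sum_m\lambda^m[u]_m^2=\lambda^NG_N^2(\|z\|^2+\|B^{\mathsf T}z\|^2)$. ∎

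**Theorem 2.9.** *Let $1/\sqrt2\le\alpha<1$ and $\ell>0$. The relative error $\Delta_N=\max_n|w_{k,n}/\widetilde w_{k,n}-1|$ satisfies*
$$\Delta_N\le\sqrt2\,\kappa^{-2}N^{1/4}\eta^N\quad(N\ge1),\qquad\lim_{N\to\infty}\Delta_N^{1/N}=\eta\le\mathrm e^{-\kappa^3/3}.$$

*Proof.* We have $\Delta_N=\max_n|u(y_n)|/R_\gamma(y_n)$. Lemma 2.7 and $y_n^2\le4N$ give
$$|u(y_n)|\le\frac{\sqrt2\,N^{1/4}\eta^N}{1-\lambda}\,\rho_\gamma(y_n).$$
Also $R_\gamma(y_n)\ge(1-\gamma)\rho_\gamma(y_n)$. This is immediate for $N=1$, and for $N\ge2$ it follows from (2.12), since $p_n\ge1$ by (2.5). The upper bound now follows from $1-\lambda\ge1-\gamma\ge\kappa$.

For the lower bound take $n=N$. By (2.17), (2.5) and (2.6), $|u(y_N)|^{1/N}\to\gamma^{1/2}\mathrm e$. By (2.10), $R_\gamma(y_N)\sim\rho_\gamma(y_N)$, whose $N$th root tends to $\mathrm e^{1-\kappa}$. The quotient of the two limits is $\eta$. ∎

### 2.5 Positivity of the kernel quadrature weights

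**Theorem 2.10.** *Let $\ell>0$.*

1. *If $\alpha=1/\sqrt2$ and $\ell\ge1/\sqrt2$, all $w_{k,n}$ are positive for every $N\ge1$.*
2. *If $1/\sqrt2\le\alpha<1$, all $w_{k,n}$ are positive when $N\ge\kappa^{-3}\big(2+11\log(1/\kappa)\big)$.*
3. *If $\alpha=1$, all $w_{k,n}$ are positive for all sufficiently large $N$.*
4. *If $\alpha>1$, then $w_{k,N-1}<0$ for all sufficiently large $N$.*

*Proof.* The sign of $w_{k,n}$ is that of $R_\gamma(y_n)+u(y_n)$.

(1) For $N\le2$ the weights are equal by symmetry. They are positive because all entries of the defining system are positive.

Let $N\ge3$. We have $\kappa=\ell/\sqrt{\ell^2+4}\ge1/3$. Hence $\gamma=\lambda\le1/2$, $\Lambda=1$, and $\log\eta\le\frac13-\frac12\log2<-0.013$. By (2.5), $y_n^2/4\le N-11/5$ and $p_n\ge27/20$. Since $b_m\le3/8$ for $m\ge2$,
$$\sum_{m>N}\lambda^mg_m^2\le\frac38\,\frac{\lambda^{2N+2}}{1-\lambda^4}\le\frac{\lambda^{2N}}{10}.$$
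Insert this and (2.16) into (2.15), and use $N^{1/4}\mathrm e^{-0.013N}\le(0.052\,\mathrm e)^{-1/4}<1.64$:
$$\frac{|u(y_n)|}{\rho_\gamma(y_n)}\le\frac12\sqrt{\frac32}\,\mathrm e^{-11/15}\big(N^{1/4}+10^{-1/2}\big)\mathrm e^{-0.013N}<0.295\,(1.64+0.32)<0.58 .$$
On the other hand, (2.12) gives $R_\gamma(y_n)/\rho_\gamma(y_n)\ge1-2^{-27/20}>0.6$.

(2) Put $x=N\kappa^3$. Theorem 2.9 and $x^{1/4}\mathrm e^{-x/12}\le(3/\mathrm e)^{1/4}$ give
$$\Delta_N\le\tfrac32\,\kappa^{-11/4}\mathrm e^{-x/4}\le\tfrac32\,\mathrm e^{-1/2}<1 .$$

(3) Here $\gamma=1$, and (2.17) and (2.3) give $|u(y_n)|\le CN^{-1/4}\rho_1(y_n)$. Choose $t_*\in(0,1)$ such that $S_N\ge c$ on $[t_*,1]$ for both parities. By symmetry assume $t_n\ge0$. For large $N$ the weight is positive in each of three cases.

- If $t_n\le t_*$, then $p_n\ge cN$, so $R_1(y_n)/\rho_1(y_n)\to1$ uniformly by (2.12).
- If $t_n>t_*$ and $h_{N-1}(y_n)<0$, then $u(y_n)>0$ by (2.17), and $R_1(y_n)>0$ by Lemma 2.3.
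- If $t_n>t_*$ and $h_{N-1}(y_n)>0$, then $a_M(y_n)>0$. For even $N$ this uses $\sqrt{N-1}\,h_{N-2}(y_n)=y_nh_{N-1}(y_n)$. So $R_1(y_n)\ge\rho_1(y_n)$ by (2.11).

(4) Now $\gamma>1$. By (2.18) and Lemma 2.1 we may pass to the limit term by term in $R_\gamma=\sum_ig_{N-i}h_{N-i}$, after dividing by $G_Nh_{N-1}$. Combine this with (2.17), $t_{N-1}\to1$ and $U_{i-1}(1)=i$:
$$\frac{R_\gamma(y_{N-1})+u(y_{N-1})}{G_Nh_{N-1}(y_{N-1})}=\sum_{\substack{i\ge1\\ i\equiv N\ (\mathrm{mod}\ 2)}}i\,\frac{\gamma^{-i/2}-\lambda^{2i}\gamma^{i/2}}{1+\lambda^{2i}}+o(1).$$
Every term of the series is positive because $\lambda^2\gamma<1$, while $h_{N-1}(y_{N-1})<0$. ∎

## 3 Convergence analysis

In this section $\alpha=1/\sqrt2$. Then $\gamma=\lambda$, $\beta^2=(1+\lambda)/(1-\lambda)$ and $1+2\delta^2=(1-\lambda)^{-1}$, so (2.2) becomes
$$e(\widetilde Q_k)^2=(1-\lambda)^2\beta\sum_{j\ge0}\lambda^{N+j}E_{N+j}^2. \tag{3.1}$$
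About $\sqrt N$ terms contribute comparably to this sum. We therefore need the aliasing coefficients for indices of that size.

**Lemma 3.1.** *For $1\le i\le N$ and integers $q\ge0$,*
$$|A_{i,i+2q}|\le4\cdot25^q\,\mathrm e^{-i^2/(12N)}. \tag{3.2}$$
*If $q$ is fixed, $N\to\infty$ and $i/\sqrt N\to x\in(0,\infty)$, then $A_{i,i+2q}\to-L_q(x)$, where*
$$\sum_{q\ge0}L_q(x)s^q=\exp\Big(-\frac{x^2}2\,\frac{1+s}{1-s}\Big),\qquad|s|<1 .$$

*Proof.* Put $j=i+2q$. If $j>2N$, then $q>i^2/(2N)$, and (3.2) follows from the bound $|A_{i,j}|\le\sqrt{1+2q}$ of Lemma 2.2. Assume from now on that $j\le2N$.

*A contour integral.* Let $\nu$ be the $2N$-point Gauss–Hermite rule, viewed as a measure. It is supported in $[-3\sqrt N,3\sqrt N]$ and is exact for $h_{N-i}h_{N+j}$, whose integral is zero. Interpolate this product with double nodes at $y_1,\dots,y_N$. The interpolant has integral $A_{i,j}$. Integrating Hermite's remainder formula against $\nu$ therefore gives
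$$-A_{i,j}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=4}P_N(\zeta)F_N(\zeta)\,\mathrm d\zeta, \tag{3.3}$$
where
$$P_N(\zeta)=\frac{h_{N-i}h_{N+j}}{h_N^2}(\sqrt N\zeta),\qquad F_N(\zeta)=\int\frac{h_N(y)^2\,\mathrm d\nu(y)}{\zeta-y/\sqrt N}.$$
On the contour, $|F_N|\le1$.

*The bound.* The ratios $\xi_m=\mathrm H_{m+1}(\sqrt N\zeta)/\big(\sqrt N\,\mathrm H_m(\sqrt N\zeta)\big)$ and their scaled differences $D_m=N(\xi_{m+1}-\xi_m)$ satisfy $\xi_0=\zeta$, $D_0=-1/\zeta$ and
$$\xi_m=\zeta-\frac m{N\xi_{m-1}},\qquad D_m=-\frac1{\xi_m}+\frac{m\,D_{m-1}}{N\xi_m\xi_{m-1}}. \tag{3.4}$$
For $|\zeta|=4$ and $m\le3N$, induction gives $3\le|\xi_m|\le5$ and $|D_m|\le1/2$. Hence $|\xi_{m+1}/\xi_m|\le\mathrm e^{1/(6N)}$. Next,
$$P_N=\Gamma\prod_{m=N-i}^{N-1}\frac{\xi_{m+i}}{\xi_m}\prod_{m=N+i}^{N+j-1}\xi_m,\qquad\Gamma^2=\prod_{m=1}^i\Big(1-\frac i{N+m}\Big)\prod_{m=i+1}^j\frac N{N+m}. \tag{3.5}$$
Here $0<\Gamma\le\mathrm e^{-i^2/(4N)}$. The first product in $P_N$ splits into $i^2$ ratios of consecutive $\xi_m$, so its modulus is at most $\mathrm e^{i^2/(6N)}$. The second has modulus at most $25^q$. Now (3.2) follows from (3.3).

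*The limit.* Let $\xi$ be the solution of $\xi+\xi^{-1}=\zeta$ with $|\xi|>1$. All limits below are uniform on the contour.

Since $\xi_m-\xi_{m-1}=O(1/N)$, the first relation in (3.4) gives $\xi_m\to\xi$ uniformly for $|m-N|\le2N^{2/3}$. The second relation is a contraction with factor at most $1/3$, so $D_m\to-\xi/(\xi^2-1)$ uniformly for $|m-N|\le N^{2/3}$. In this range $N\log(\xi_{m+1}/\xi_m)\to-1/(\xi^2-1)$. Also $\Gamma\to\mathrm e^{-x^2/2}$, and (3.5) gives
$$P_N(\zeta)\to\xi^{2q}\exp\Big(-\frac{x^2}2\,\frac{1+\xi^{-2}}{1-\xi^{-2}}\Big).$$

By exactness of $\nu$ and the three-term recurrence, each moment of $y/\sqrt N$ under $h_N^2\,\mathrm d\nu$ converges to the corresponding moment of the arcsine law on $[-2,2]$. These distributions are supported in $[-3,3]$, so $F_N(\zeta)\to1/(\xi-\xi^{-1})$. Finally, $\mathrm d\zeta/(\xi-\xi^{-1})=\mathrm d\xi/\xi$, so the right-hand side of (3.3) tends to $L_q(x)$. ∎

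**Theorem 3.2.** *Let $\alpha=1/\sqrt2$ and $\ell>0$. For every $N\ge1$,*
$$e(Q_k)\le e(\widetilde Q_k)\le(1+N^{1/4})\lambda^N .$$
*As $N\to\infty$,*
$$e(Q_k)\sim e(\widetilde Q_k)\sim2^{-3/4}(1-\lambda)\lambda^N .$$

*Proof.* The explicit bound follows from (3.1) and (2.14), because $(1-\lambda)^2\beta=(1-\lambda)\sqrt{1-\lambda^2}\le1-\lambda$.

For the asymptotics, define
$$X_{N,j}=(\pi N/2)^{1/4}\lambda^{(j-N)/2}[R_\lambda]_{N+j}.$$
This vanishes unless $j\equiv N\pmod2$, and in that case
$$X_{N,j}=\sum_{\substack{i+2q=j\\ 1\le i\le N,\ q\ge0}}\lambda^q\,\Theta_{N,i}\,A_{i,j},\qquad\Theta_{N,i}=\Big(\frac{\pi N}2\Big)^{1/4}b_{(N-i)/2}^{1/2}. \tag{3.6}$$
By (2.1), $\Theta_{N,i}\to1$ when $i=O(\sqrt N)$. Considering $i\le N/2$ and $i>N/2$ separately shows that $\Theta_{N,i}\le C(1+i^2/N)^{1/4}$ for all $i$.

Choose $\theta\in(0,1)$ with $25^\theta\lambda<1$. Take the geometric mean of (3.2) and the bound $|A_{i,j}|\le\sqrt{1+2q}$, with exponents $\theta$ and $1-\theta$. This bounds the modulus of a term in (3.6) by $C\mathrm e^{-3c(q+i^2/N)}$. Since $q+j/\sqrt N\le1+3(q+i^2/N)$, that term is also bounded by $C\mathrm e^{-cq-cj/\sqrt N}$.

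Hence $|X_{N,j}|\le C\mathrm e^{-cj/\sqrt N}$. If $j/\sqrt N\to x>0$ with $j\equiv N\pmod 2$, Lemma 3.1 and dominated convergence give
$$X_{N,j}\to-\sum_{q\ge0}\lambda^qL_q(x)=-\mathrm e^{-\beta^2x^2/2}.$$
Apply dominated convergence again, now to step functions with mesh $2/\sqrt N$:
$$\lambda^{-2N}\sum_{j\ge0}\lambda^{N+j}[R_\lambda]_{N+j}^2=\sqrt{\frac2{\pi N}}\sum_jX_{N,j}^2\to\frac1{\sqrt{2\pi}}\int_0^\infty\mathrm e^{-\beta^2x^2}\mathrm dx=\frac1{2\sqrt2\,\beta}.$$
In comparison, $\sum_{m\ge N}\lambda^mg_m^2=O(N^{-1/2}\lambda^{2N})$ is negligible. So (3.1) gives $e(\widetilde Q_k)^2\sim2^{-3/2}(1-\lambda)^2\lambda^{2N}$.

Finally, (2.2), (2.13) and Proposition 2.8 give
$$e(\widetilde Q_k)^2-e(Q_k)^2=(1-\lambda)^2\beta\sum_m\lambda^m[u]_m^2=O(N^{-1/2}\lambda^{2N}).\qquad∎$$

**Remark 3.3.** For $\alpha=1/\sqrt2$, our $\eta=\sqrt\lambda\,\mathrm e^{1/\beta^2}$ is the constant in the conditional bound $O(\eta^N)$ of [9]. Theorems 2.9 and 3.2 show that $\eta$ is the exact rate for the relative error of the weights, whereas the worst-case error decays at the faster rate $\lambda$.

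## 4 Tensor product rules

Consider the standard Gaussian measure on $\mathbb R^d$ and the product of Gaussian kernels with length-scales $\ell_1,\dots,\ell_d$. In coordinate $i$, use $N_i$ nodes and $\alpha=1/\sqrt2$, and write $\lambda_i,\kappa_i,\eta_i$ for the resulting constants. Let $\widetilde Q_k^d$ and $Q_k^d$ be the tensor products of the univariate rules $\widetilde Q_{k,i}$ and $Q_{k,i}$, with weights $\widetilde w_{k,\mathcal I}$ and $w_{k,\mathcal I}$. Then $Q_k^d$ is the kernel cubature rule on the product grid [9, Section 4].

**Theorem 4.1.** *The weights $\widetilde w_{k,\mathcal I}$ are positive and sum to at most one. For all $N_1,\dots,N_d$,*
$$\max_{\mathcal I}\Big|\frac{w_{k,\mathcal I}}{\widetilde w_{k,\mathcal I}}-1\Big|\le\prod_{i=1}^d\big(1+\sqrt2\,\kappa_i^{-2}N_i^{1/4}\eta_i^{N_i}\big)-1,\qquad e(\widetilde Q_k^d)\le\sum_{i=1}^d(1+N_i^{1/4})\lambda_i^{N_i}.$$
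*As $\min_iN_i\to\infty$,*
$$e(Q_k^d)^2\sim e(\widetilde Q_k^d)^2\sim2^{-3/2}\sum_{i=1}^d(1-\lambda_i)^2\lambda_i^{2N_i}\prod_{j\ne i}\Big(1+\frac2{\ell_j^2}\Big)^{-1/2}.$$

*Proof.* The weights are products of univariate weights. The claims about them therefore follow from Theorem 2.5, Proposition 2.6 and Theorem 2.9.

In the $i$th univariate space, $\mu$ has squared norm $m_i=(1+2/\ell_i^2)^{-1/2}<1$. The functional $Q_{k,i}$ is an orthogonal projection of $\mu$, so $\|Q_{k,i}\|\le1$. Also $\|\widetilde Q_{k,i}\|\le1$, by Proposition 2.6 and $k(x,x)=1$. Replacing one tensor factor at a time gives $e(\widetilde Q_k^d)\le\sum_ie(\widetilde Q_{k,i})$, and Theorem 3.2 yields the explicit error bound.

Put $e_i=e(Q_{k,i})$. By orthogonality,
$$e(Q_k^d)^2=\prod_im_i-\prod_i(m_i-e_i^2)\sim\sum_ie_i^2\prod_{j\ne i}m_j .$$
Theorem 3.2 gives the asymptotics of $e_i$, and it also gives $\|\widetilde Q_{k,i}-Q_{k,i}\|^2=e(\widetilde Q_{k,i})^2-e_i^2=o(e_i^2)$. Replacing one factor at a time again, we get $\|\widetilde Q_k^d-Q_k^d\|=o(\sum_ie_i)=o(e(Q_k^d))$. ∎

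The corresponding error bound in [9] depends on the absolute weight sums and has a constant that is exponential in $d$. Neither appears here.

## 5 Comparison with numerical experiments

We report no new computations, but the results can be compared with those of [9, Section 5], where $\alpha=1/\sqrt2$.

Theorem 3.2 gives $e(\widetilde Q_k)\asymp\mathrm e^{-cN}$ with $c=2\operatorname{arsinh}(\ell/2)$. This is $0.200$ for $\ell=0.2$ and $0.962$ for $\ell=1$. The rates fitted in [9] are $0.21$ and $0.98$, and the conditional theorem there gives $0.00033$ for $\ell=0.2$.

The Euclidean norm of the relative weight errors, which is plotted in [9], lies between constant multiples of $\Delta_N$ and $\sqrt N\Delta_N$ for large $N$. By Theorem 2.9, its exact exponential rate is $\eta$. Theorem 2.10 also confirms that any negative weights obtained by solving the linear system for $\ell=4$ and $N=99$ are caused by rounding.

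## References

1. R. Askey. Positivity of the Cotes numbers for some Jacobi abscissas. *Numer. Math.* 19:46–48, 1972.
2. R. Askey and G. Gasper. Positive Jacobi polynomial sums, II. *Amer. J. Math.* 98:709–737, 1976.
3. G. E. Fasshauer and M. J. McCourt. Stable evaluation of Gaussian radial basis function interpolants. *SIAM J. Sci. Comput.* 34:A737–A762, 2012.
4. C. Fassino, G. Pistone and E. Riccomagno. The algebra of interpolatory cubature formulae for generic nodes. arXiv:1207.3143, 2012.
5. M. Gnewuch, K. Ritter and R. Rüßmann. Multi- and infinite-variate integration and $L^2$-approximation on Hilbert spaces with Gaussian kernels. arXiv:2412.05368, 2024.
6. J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12:981–983, 1961.
7. T. Karvonen, M. Kanagawa and S. Särkkä. On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.* 29:1317–1333, 2019.
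8. T. Karvonen, C. J. Oates and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.* 90:2209–2233, 2021.
9. T. Karvonen and S. Särkkä. Gaussian kernel quadrature at scaled Gauss–Hermite nodes. *BIT* 59:877–902, 2019. arXiv:1803.09532.
10. F. Y. Kuo and H. Woźniakowski. Gauss–Hermite quadratures for functions from Hilbert spaces with Gaussian reproducing kernels. *BIT* 52:425–436, 2012.
11. Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
12. G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
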